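# Informed Prices Beyond Linear Demand: From a Sharp Scarcity Threshold to Near-Cartel Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An informed price is a price at which a seller has a demand forecast, with error at most $\epsilon$. A natural policy fits a line through this point and re-solves the inventory problem in every period. We determine what this policy does when the line is wrong, both because demand is curved and because rivals run the same policy. We allow any number of asymmetric single-product sellers with finite inventories, and log-concave substitute demands such as logit and probit. The informed prices must form one market-wide promotion, and the allowed price ranges must lie above it.

We identify a unique price vector that attracts the market from every start, provided it is interior to those ranges. From this vector, no group of sellers can raise prices so that every member's revenue grows by a factor above $2/(e\ln2)\approx1.06$, and this constant is sharp. Without exploration, the expected cumulative squared distance to it is $O(\log T+\epsilon^2T)$ whenever each promotional demand is below $r_c\approx3.513$ times the per-period capacity. No non-degeneracy condition is needed. The threshold $r_c$ is sharp, and we find the exact worst-case exponent beyond it. For a monopolist with smooth demand and suitably binding inventory, the same rates bound the regret.

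## 1 Introduction

Demand forecasts are often reliable only at a price that has already been tried. Keskin and Zeevi (2014) showed that, for one product with linear demand, a single exact price-demand pair reduces regret from order $\sqrt T$ to order $\log T$. Ao, Jiang and Simchi-Levi (2025) call such a pair an *informed price*, allow it to be inaccurate, and combine it with re-solving under resource constraints. They leave nonlinear demand as a future direction.

Nonlinearity matters especially for this method. An informed price is useful because it lies far from the operating price. For the same reason, the seller learns the slope of a long chord, which depends on the curvature of demand and on every price change by a rival. That slope then determines both the price and the response to inventory imbalances. This paper describes the resulting limit and the speed at which it is reached.

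### 1.1 Preliminaries

There are $n\ge1$ sellers and $T\ge2$ periods. Seller $i$ starts with $Tc_i>0$ units of one product. In period $t$ she posts $p_i^t\in[L_i,U_i]$, observes her own demand $D_i^t\in[0,\bar D]$, and serves it as far as stock permits. Prices may be read as margins over known costs. Write
$$h_t=T-t+1,\qquad \rho_i^t=\frac{Tc_i-\sum_{s<t}D_i^s}{h_t}.$$
Let $\tau$ be the first period with $\min_i\rho_i^t\le0$, or $T+1$ if there is none.

For $t<\tau$, the mean of $D^t$ given the past and $p^t$ is $f(p^t)$. Noise may be correlated across sellers, and mean demand is unrestricted from period $\tau$ on. The fluid revenue of seller $i$ is
$$R_i(p)=p_i\min\{f_i(p),c_i\}.$$

The informed prices form a vector $p^0\ge0$, and $\bar d=f(p^0)>0$. Seller $i$ knows $p_i^0$ and a forecast $d_i^0$ with $|d_i^0-\bar d_i|\le\epsilon$. The *scarcity ratio* is $r=\max_i\bar d_i/c_i$.

**Assumption 1.1 (Log-concave substitutes).** Each $f_i:\mathbb R_+^n\to\mathbb R_+$ is locally Lipschitz, log-concave, and nondecreasing in $p_j$ for $j\ne i$. For some vector $\tilde x>0$, we have $f(p^0+s\tilde x)\to0$ as $s\to\infty$.

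This covers logit demand with an outside option. It also covers choice models with an outside option whose valuations have a log-concave density (Caplin and Nalebuff, 1991).

**Assumption 1.2 (Promotion).** We have $L_i>p_i^0$ for all $i$, and some $p'>p^0$ satisfies $R_i(p')>R_i(p^0)$ for all $i$.

Such a $p'$ exists if $\bar d>c$. It also exists if $p^0>0$ is a Nash equilibrium with slack capacities, $f$ is differentiable, and every $f_i$ has a positive derivative in some rival's price.

### 1.2 Main Results and Contributions

All results use Assumptions 1.1 and 1.2. The dynamic results also need the limit to be interior to the price ranges.

**A unique, nearly collusive limit.** The policy has exactly one rest point $p^*$ above $p^0$, and every seller prefers it to $p^0$ (Theorem 2.2). A cartel that raises prices from $p^*$ cannot give all its members a gain above $6.15\%$. In a symmetric market, $p^*$ is at least $\ln 2$ times the best common cartel price, however many sellers there are.

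**Global convergence with inventories.** Prices approach $p^*$ from every start and under every vanishing exploration scheme (Theorem 3.1). If $r<r_c$, where $r_c\approx3.513$ is the root above $1$ of $2\ln r=r-1$, the cumulative squared error is $O(\log T+\epsilon^2T)$ plus the squared exploration. This is the usual rate for a correctly specified model.

**A sharp scarcity threshold.** For $r>r_c$, with exact forecasts and no exploration, the worst-case error is $T^{\beta+o(1)}$, where
$$\beta=\frac{r-1-2\ln r}{r-1-\ln r}.\tag{1}$$
The lower bound already holds for one seller without noise, and it holds for her regret (Theorem 4.2).

### 1.3 Other Related Literature

**Informed prices and re-solving.** Bu et al. (2020) quantify the value of offline data under linear demand. Ao et al. (2026) show that an exact informed price can leave $\sqrt T$ regret when products share a resource. Jasin (2014) and Wang and Wang (2022) analyze re-solving with known demand. We take our policy from Ao et al. (2025), but use none of these regret bounds.

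**Misspecified linear models.** Besbes and Zeevi (2015) show that a linear model fitted to *local* experiments can find the optimal price without inventory constraints. Cohen et al. (2021) study a static linear rule based on the maximum price. The number $2/(e\ln2)$ also arises in their semi-log example.

**Learning under competition.** The closest work is Cooper et al. (2015), who study a linear duopoly in which sellers ignore each other. Their known-intercept case, which can lead to cooperative prices, corresponds to $p^0=0$. Baek et al. (2026) prove supra-competitive limits for symmetric linear demand and treat logit demand by simulation. Wu and Zeevi (2026) estimate both linear coefficients and obtain Nash prices or path-dependent limits, depending on exploration. Light and Wang (2026) allow nonlinear demand under a stability condition, with limits driven by correlated experiments. Here demand is nonlinear and asymmetric, inventories are finite, and neither ongoing experiments nor a contraction condition is needed.

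**Techniques.** Comparing payoffs along a ray is the idea behind Kantian equilibrium (Roemer, 2010). Our maximum principles are of the kind used for cooperative systems (Hirsch, 1985). The critical gain $1/2$ is familiar from stochastic approximation (Chung, 1954).

**Notation.** Vector inequalities are coordinatewise, $|\cdot|$ is the maximum norm, and $\mathbf 1$ is the all-ones vector. Constants $C$, and those in $O(\cdot)$, may depend on the market (including $n$) and on the exponent $\kappa$ below. They do not depend on $T$, $\epsilon$ or the exploration.

## 2 Algorithm and Its Limiting Prices

Write $x=p-p^0$ and $\mathcal X_i=[L_i-p_i^0,\,U_i-p_i^0]$. A seller who believes that demand is $d-bx$, and who can sell $\rho$ units per period, maximizes fluid revenue at
$$X_i(b,\rho,d)=\operatorname{clip}_{\mathcal X_i}\max\Big\{\frac{d/b-p_i^0}{2},\ \frac{d-\rho}{b}\Big\}.$$
For $b\le0$ we set $X_i=\max\mathcal X_i$.

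> **Algorithm 1: Informed-price re-solving for seller $i$**
>
> **Input:** $(p_i^0,d_i^0)$ and deterministic exploration bounds $\xi_1\ge\xi_2\ge\dots\ge0$.
>
> Post any $p_i^1\in[L_i,U_i]$. For $t=2,\dots,T$:
> 1. Compute $\hat b_i^t=\sum_{s<t}x_i^s(d_i^0-D_i^s)\big/\sum_{s<t}(x_i^s)^2$.
> 2. Post any price in $[L_i,U_i]$ within $\xi_t$ of $p_i^0+X_i(\hat b_i^t,\rho_i^t,d_i^0)$.

This is the informed branch of Algorithm 3 in Ao et al. (2025), for one product and without the rejection step. The perturbations may be zero, random, or different across sellers.

With $d=\bar d_i$ and $\rho=c_i$, the unclipped optimum equals a given $x>0$ exactly when $b=\varphi_i(x)$. The predicted demand is then $q_i(x)$, where
$$\varphi_i(x)=\max\Big\{\frac{\bar d_i}{2x+p_i^0},\frac{\bar d_i-c_i}{x}\Big\},\qquad q_i(x)=\bar d_i-x\varphi_i(x)=\min\Big\{\bar d_i\frac{x+p_i^0}{2x+p_i^0},\,c_i\Big\}.$$

**Definition 2.1.** A vector $p^*=p^0+x^*$ with $x^*>0$ is an *anchored equilibrium* if $f_i(p^*)=q_i(x_i^*)$ for all $i$.

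**Theorem 2.2.** *Under Assumptions 1.1 and 1.2, the following hold.*

*(a) There is exactly one anchored equilibrium, and $R_i(p^*)>R_i(p^0)$ for all $i$.*

*(b) Let $p\ge0$ have $p_j>p_j^*$ for some $j$. Then some seller $i$ with $p_i>p_i^*$ has*
$$R_i(p)\le\frac{2}{e\ln2}\,R_i(p^*).$$
*No smaller constant works for all markets.*

*(c) Along the ray from $p^0$ through $p^*$, once $p_i\ge p_i^*/\ln2$, the revenue $R_i$ is strictly decreasing for as long as it is positive.*

The proof is in Appendix A. If the market and $p^0$ are invariant under permutations of the sellers, then so is $p^*$, by uniqueness. Part (c) then bounds the best common cartel price by $p_i^*/\ln2$.

The theorem concerns outcomes. It does not say that $p^*$ is sustained by punishments, or that a seller cannot gain by undercutting. Also, $p^*$ may exceed the cartel price, as it does in Section 5.

## 3 Logarithmic Convergence with Resource Constraints

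Define
$$d^*=f(p^*),\quad k_i=\bar d_i-d_i^*,\quad b_i^*=\frac{k_i}{x_i^*}=\varphi_i(x_i^*),\quad F_i(\eta)=f_i(p^0+\eta x^*).$$
The speed of convergence depends on the ratio of tangent slope to chord slope along the ray:
$$\chi_i=-F_i'(1-)/k_i,\qquad \chi=\min_i\chi_i .$$
Let $\mathcal E_T=\ln T+\epsilon^2T+\sum_{t\le T}\xi_t^2$. If $\chi>1/2$, set $\Gamma_T=\mathcal E_T$. Otherwise fix any $\kappa\in(0,\chi)$ and set $\Gamma_T=T(\mathcal E_T/T)^{\kappa/(1-\kappa)}$.

**Theorem 3.1.** *Suppose that Assumptions 1.1 and 1.2 hold, that $L_i<p_i^*<U_i$ for all $i$, and that every seller runs Algorithm 1. Then*
$$\mathbb E\Big[\sum_{t=1}^T|p^t-p^*|^2+(T+1-\tau)\Big]\le C\,\Gamma_T .$$
*Moreover, $\chi\ge\ln\bar r/(\bar r-1)$ with $\bar r=\max\{2,r\}$. In particular, $\Gamma_T=\mathcal E_T$ whenever $r<r_c$.*

The theorem includes degenerate markets, in which a seller's unconstrained plan exactly exhausts her stock. We outline the argument here and give the full proof in Appendix B.

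**Step I.** We measure each slope estimate by the relative price deviation it induces. The seller with the most extreme deviation is pushed back, because her rivals have deviated less. This gives global convergence at some polynomial rate.

**Step II.** Near $p^*$, log-concavity makes the restoring gain at least $\min\{\chi,2/3\}$.

**Step III.** In the second half of the horizon the estimates barely move. A second maximum principle shows that inventory errors are amplified by at most $C(T/h_t)^{1-\kappa}$, for any $\kappa$ below that gain. Both halves of the horizon therefore have the same critical gain $1/2$.

## 4 Regret and the Sharp Scarcity Threshold

For one seller we drop the index and define $\mathrm{Regret}^T=T\max_pR(p)-\mathbb E[\text{revenue}]$. With ample stock, curvature can cause linear regret, as the example in the proof of Theorem 2.2(b) shows. Binding inventory removes this bias.

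**Theorem 4.1.** *In the setting of Theorem 3.1, let $n=1$ and let $f$ be twice continuously differentiable near $p^*$. Suppose either that $r\ge e$, or that $r>1$ and $pf(p)$ is nonincreasing on $[p^0,\infty)$. Then $p^*$ maximizes $R$, and $\mathrm{Regret}^T\le C\,\Gamma_T$.*

For $r>r_c$ and $\epsilon=\xi_t=0$, Theorems 3.1 and 4.1 give the bound $T^{\beta+o(1)}$, with $\beta$ as in (1). This exponent is attained.

**Theorem 4.2.** *Fix $r>r_c$. Let $n=1$, $f(p)=e^{1-p}$, $p^0=1$, $c=1/r$ and $1<L<p^*<U$. Let demand be deterministic, let $\epsilon=\xi_t=0$, and fix $p^1\in(p^*,U]$. Under Algorithm 1, both $\sum_t|p^t-p^*|^2$ and $\mathrm{Regret}^T$ equal $T^{\beta+o(1)}$.*

Both theorems are proved in Appendix C. In this example the chord is more than twice as steep as the tangent. The seller therefore overestimates the effect of every price correction and postpones too much of it. The lower bound concerns Algorithm 1 and is not a minimax bound over all policies.

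## 5 Logit Illustrations

Let $f_i(p)=e^{\alpha_i-p_i}/(1+\sum_je^{\alpha_j-p_j})$, $A=\sum_ie^{\alpha_i}$ and $c_i\ge1$. Total revenue is maximized at the common price $p^M$ solving $p^M=1+Ae^{-p^M}$. Take any common informed price below $p^M$.

On the diagonal, all the equilibrium equations reduce to that of one seller with demand $1/(e^p+A)$. By existence and uniqueness, $p^*$ is a common price, and Theorem 2.2(c) gives $p_i^*\ge p^M\ln2$. With equal qualities and $n\ge2$, the Nash price $1/(1-f_i)$ is below $2$, while $p^M\to\infty$ as $n$ grows. The ratio of the learned price to the Nash price is thus unbounded.

In the baseline duopoly of Calvano et al. (2020), demand at a common margin $p$ is $1/(2+e^{4(p-1)})$. Using the Nash margin as the informed price and solving the scalar equations gives the following values.

| | Nash | Algorithm 1 limit | Cartel |
|---|---|---|---|
| Margin | 0.473 | 1.066 | 0.925 |
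| Profit per seller | 0.223 | 0.323 | 0.337 |

## 6 Conclusions

Under our assumptions, informed-price re-solving has three properties.

1. It has a unique limit, from which coordinated price increases have little value.
2. It converges at the parametric rate when the scarcity ratio is below $r_c$.
3. Beyond $r_c$, its worst-case loss is polynomial, with exponent (1).

We have not treated sellers whose products share resources, or prices on both sides of the informed price. Both break the monotonicity that our proofs use.

## A Proof of Theorem 2.2

For any anchored equilibrium, put
$$\theta_i=x_i^*/p_i^*\in(0,1],\qquad r_i=\bar d_i/d_i^*=\max\{1+\theta_i,\ \bar d_i/c_i\}.$$

**Lemma A.1.** *For every anchored equilibrium and every $i$:*

*(i) $F_i(\eta)\ge\bar d_ir_i^{-\eta}$ on $[0,1]$, and $F_i(\eta)\le\bar d_ir_i^{-\eta}$ on $[1,\infty)$.*

*(ii) For $\eta\ne1$ in any compact subset of $(0,\infty)$, the ratio $\big(q_i(\eta x_i^*)-F_i(\eta)\big)/(\eta-1)$ is bounded below by a positive constant.*

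*(iii) $\chi_i\ge\ln r_i/(r_i-1)$, and $\big(d_i^*-F_i(1+a)\big)/(k_ia)\ge\chi_i-o(1)$ as $a\to0$.*

*Proof.* The function $\ln F_i$ is concave and agrees with $\ln\bar d_i-\eta\ln r_i$ at $\eta=0$ and $\eta=1$. This gives (i). It also gives $-F_i'(1+)\ge-F_i'(1-)\ge d_i^*\ln r_i$, which proves (iii).

For (ii), write $q_i(\eta x_i^*)=\bar d_ie^{-\eta\psi(\eta)}$, where
$$\psi(\eta)=\max\Big\{\frac1\eta\ln\frac{2\eta x_i^*+p_i^0}{\eta x_i^*+p_i^0},\ \frac1\eta\ln\frac{\bar d_i}{c_i}\Big\}.$$
If $p_i^0>0$, the first logarithm is strictly concave in $\eta$ and vanishes at $0$. If $p_i^0=0$, it equals $\ln2$. In both cases the first term is positive and has a negative derivative. The second term either has a negative derivative or is never the maximum. So $\psi$ decreases at a rate bounded away from zero on compact intervals. Since $\psi(1)=\ln r_i$, (ii) follows from (i). ∎

Since $1<r_i\le\bar r$ and $\ln y/(y-1)$ is decreasing, (iii) proves the bound on $\chi$ in Theorem 3.1.

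**Existence.** Let $\phi_i(x)=f_i(p^0+x)-q_i(x_i)$ and $x'=p'-p^0$. We claim that $\phi_i(sx')>0$ for small $s>0$.

If $\bar d_i>c_i$ or $p_i^0=0$, then $\sup q_i<\bar d_i$ and continuity suffices. Otherwise $p_i'f_i(p')>p_i^0\bar d_i>0$. By log-concavity, $p_if_i(p)$ at $p^0+sx'$ exceeds $p_i^0\bar d_i$ by at least a positive multiple of $s$. On the other hand, $(p_i^0+x)q_i(x)\le p_i^0\bar d_i+\bar d_ix^2/p_i^0$. This proves the claim.

Since $q_i\ge\min\{c_i,\bar d_i/2\}$, we also have $\phi_i(s'\tilde x)<0$ for large $s'$. Consider the box with corners $sx'<s'\tilde x$. Because $\phi_i$ is nondecreasing in the other coordinates, it is positive on the $i$th lower face and negative on the $i$th upper face. The Poincaré–Miranda theorem states that continuous functions with this sign pattern have a common zero in the box.

**Uniqueness and improvement.** Suppose that $x^*$ and $x^{**}$ are distinct equilibria. Label them so that $\eta=\max_jx_j^{**}/x_j^*>1$, and let $i$ attain the maximum. Lemma A.1(ii) gives the contradiction
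$$q_i(x_i^{**})=f_i(p^0+x^{**})\le F_i(\eta)<q_i(\eta x_i^*)=q_i(x_i^{**}).$$
Next, $x_i^*$ is the unique maximizer over $x\ge0$ of $(p_i^0+x)\min\{\bar d_i-b_i^*x,c_i\}$. This function equals $R_i(p^*)$ at $x_i^*$ and $R_i(p^0)$ at $0$, which completes (a).

**Part (b).** Let $i$ attain $1+s=\max_j(p_j-p_j^0)/x_j^*>1$. Then $p_i=(1+\theta_is)p_i^*$ and $f_i(p)\le F_i(1+s)\le d_i^*r_i^{-s}$. Since $r_i\ge1+\theta_i\ge2^{\theta_i}$,
$$\frac{R_i(p)}{R_i(p^*)}\le(1+\theta_is)\,2^{-\theta_is}\le\frac2{e\ln2}.$$
Equality holds for $f_i(p)=e^{-p_i}$, $p^0=0$ and $c_i=1$, where $p_i^*=\ln2$, on taking $p=\mathbf 1$.

**Part (c).** Beyond $p^*$ on the ray we have $f_i\le d_i^*\le c_i$, so $R_i=p_if_i$. As a function of $p_i$ along the ray, $\ln f_i$ has slope at most $-\ln r_i/x_i^*\le-\ln2/p_i^*$. The slope of $\ln p_i$ is $1/p_i$, and the claim follows. ∎

## B Proof of Theorem 3.1

If $\chi>1/2$, fix $\kappa\in(1/2,\min\{\chi,2/3\})$. Otherwise use the $\kappa$ in the definition of $\Gamma_T$. Put $\kappa'=\min\{\kappa,1/2\}$. We may assume that $\xi_t\le\max_i(U_i-L_i)$.

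### B.1 Preparations

Let $\zeta_i^t=(D_i^t-f_i(p^t))\mathbb 1\{t<\tau\}$. These are bounded martingale differences. Define
$$g_t=\epsilon+\xi_t+\frac1t\max_i\Big(\Big|\sum_{s<t}\zeta_i^s\Big|+\Big|\sum_{s<t}x_i^s\zeta_i^s\Big|\Big),\qquad N^t=\sum_{s<t}\frac{\zeta^s}{T-s},$$
$$Z=1+\sum_tg_t^2+\max_t tg_t^2+\sum_t|N^t|^2+\max_th_t|N^t|^2 .$$
Apply Doob's $L^2$ inequality on dyadic blocks of $t$ for $g_t$, and of $h_t$ for $N^t$. The noise contributes $O(1)$ per block in expectation. Also $t\xi_t^2\le\sum_s\xi_s^2$. Hence $\mathbb EZ\le C\mathcal E_T$.

By Jensen's inequality, it suffices to prove on every sample path that
$$\sum_t|p^t-p^*|^2+(T+1-\tau)\le CT(Z/T)^{\kappa'/(1-\kappa')}.\tag{2}$$
This is trivial unless $Z/T$ is below a small constant, which we now assume. Then $\epsilon\le\min_i\bar d_i/2$ and $g_t\le C$. Put
$$\omega=(Z/T)^{\kappa'},\qquad v_i^t=\frac{x_i^t}{x_i^*}-1,\qquad u_t=\frac1T\sum_{s<t}|v^s|.$$

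The map $X_i$ is Lipschitz on $\mathbb R\times\mathbb R\times[\bar d_i/2,2\bar d_i]$. Indeed, it equals $\max\mathcal X_i$ for $b$ below a positive constant. Above that constant, each of its two terms has bounded derivatives wherever that term lies in $\mathcal X_i$.

Define the chord slope and its running average by
$$S_i(x)=\frac{\bar d_i-f_i(p^0+x)}{x_i},\qquad \bar b_i^t=\frac{\sum_{s<t}(x_i^s)^2S_i(x^s)}{\sum_{s<t}(x_i^s)^2}.$$
Note that $S_i(x^*)=b_i^*$. For $2\le t\le\min\{\tau,T\}$, the definitions give
$$\hat b_i^t=\bar b_i^t+O(g_t),\qquad \rho_i^t=\bar\rho_i^t+O\Big(\frac{Tu_t+tg_t}{h_t}\Big),\qquad \bar\rho_i^t:=c_i+\frac{(t-1)(c_i-d_i^*)}{h_t}\ge c_i.\tag{3}$$

We also need a form of Hardy's inequality. For $\kappa>1/2$, the matrix with entries $s^{\kappa-1}t^{-\kappa}\mathbb 1\{s\le t\}$ is bounded on $\ell^2$, and hence so is its transpose. To see this, sum over $t$ the Cauchy–Schwarz bound
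$$\Big(\sum_{s\le t}s^{\kappa-1}t^{-\kappa}y_s\Big)^2\le Ct^{-\kappa-1/2}\sum_{s\le t}s^{\kappa-1/2}y_s^2.$$

### B.2 A maximum principle for the slope estimates

Let $\Lambda_i=\{a:(1+a)x_i^*\in\mathcal X_i\}$, an interval with $0$ in its interior. On $\Lambda_i$ set $B_i(a)=\varphi_i((1+a)x_i^*)$. Extend $B_i$ continuously to $\mathbb R$ with slope $-M$, where $M$ is a large constant. Then $B_i$ is a decreasing bi-Lipschitz bijection of $\mathbb R$.

For $\lambda\in\mathbb R^n$, put
$$x_i(\lambda)=X_i(B_i(\lambda_i),c_i,\bar d_i)=\operatorname{clip}_{\mathcal X_i}\big((1+\lambda_i)x_i^*\big),\qquad\Phi_i(\lambda)=S_i(x(\lambda))-B_i(\lambda_i).$$
The function $\Phi_i$ is Lipschitz, vanishes at $0$, and is nonincreasing in $\lambda_j$ for $j\ne i$.

**Lemma B.1.** *For large $M$ there is $\gamma>0$ such that $\Phi_i(a\mathbf 1)/a\ge\gamma$ for all $a\neq0$. As $a\to0\pm$,*
$$\Phi_i(a\mathbf 1)/a\ge\big(\min\{\chi,2/3\}-o(1)\big)\,|B_i'(0\pm)|.$$

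*Proof.* For positive $a\in\Lambda_i$ we have $x(a\mathbf 1)\le(1+a)x^*$, with equality in coordinate $i$. By Lemma A.1(ii),
$$\Phi_i(a\mathbf 1)\ge\frac{q_i((1+a)x_i^*)-F_i(1+a)}{(1+a)x_i^*}\ge\gamma a.$$
For negative $a\in\Lambda_i$, both inequalities are reversed. Outside $\Lambda_i$, the slope of $a\mapsto\Phi_i(a\mathbf 1)$ is at least $M-C$, with $C$ independent of $M$. This proves the first claim.

For small $a$ there is no clipping, and Lemma A.1(iii) gives
$$\frac{\Phi_i(a\mathbf 1)}a=\frac{b_i^*}{1+a}\Big(\frac{d_i^*-F_i(1+a)}{k_ia}-1\Big)+\frac{B_i(0)-B_i(a)}a\ge b_i^*(\chi_i-1)+|B_i'(0\pm)|-o(1).$$
The two branches of $\varphi_i$ are rational functions. So on each side of $0$, a single branch is active for all small $a$.

On the capacity branch, $|B_i'(0\pm)|=b_i^*$, and the bound equals $\chi_i|B_i'(0\pm)|-o(1)$.

On the other branch, $|B_i'(0\pm)|=2\theta_ib_i^*/(1+\theta_i)$ and $r_i=1+\theta_i$. Then $\chi_i\ge\ln(1+\theta_i)/\theta_i\ge2/(2+\theta_i)$. The coefficient of $|B_i'(0\pm)|$ is therefore at least
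$$1-\frac{1+\theta_i}{2(2+\theta_i)}\ge\frac23.\qquad∎$$

For $t\ge2$, let
$$\lambda_i^t=B_i^{-1}(\bar b_i^t),\quad a_t=|\lambda^t|,\quad\Delta_t=|x^t-x(\lambda^t)|,\quad\mu_i^t=\frac{(x_i^t)^2}{\sum_{s\le t}(x_i^s)^2}.$$
Both $a_t$ and $\Delta_t$ are bounded, and $1/C\le t\mu_i^t\le C$. Set $a_1=0$.

**Lemma B.2.** *There is $\kappa_0\in(0,1/2)$ such that, for all $t\ge C$ and $\nu=\kappa_0$,*
$$a_{t+1}\le(1-\nu/t)\,a_t+C\Delta_t/t.\tag{4}$$
*The same holds with $\nu=\kappa$ whenever $1/t$, $a_t$ and $\max_i|t\mu_i^t-1|$ are below a small constant.*

*Proof.* We have $\bar b_i^{t+1}-\bar b_i^t=\mu_i^t\big(\Phi_i(\lambda^t)+O(\Delta_t)\big)$. Hence
$$\lambda_i^{t+1}=\lambda_i^t-\frac{\mu_i^t}{\sigma}\big(\Phi_i(\lambda^t)+O(\Delta_t)\big).\tag{5}$$
Here $\sigma\in[1/C,C]$ is the absolute difference quotient of $B_i$ between $\lambda_i^t$ and $\lambda_i^{t+1}$, read as a one-sided derivative if they coincide.

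Monotonicity in the other coordinates and the Lipschitz property give $\Phi_i(\lambda^t)\ge\Phi_i(a_t\mathbf 1)-C(a_t-\lambda_i^t)$. For large $t$ we have $C\mu_i^t/\sigma\le1$, so
$$\lambda_i^{t+1}\le a_t-\frac{\mu_i^t}\sigma\Phi_i(a_t\mathbf 1)+\frac{C\Delta_t}t.$$
The same argument bounds $-\lambda_i^{t+1}$. The first part of Lemma B.1 now gives (4) with some $\kappa_0>0$.

For the local claim, suppose first that $\lambda_i^t$ and $\lambda_i^{t+1}$ are both positive. Both are small, so $\sigma$ is close to $|B_i'(0+)|$, and the second part of Lemma B.1 applies. If one of them is nonpositive, (5) gives $\lambda_i^{t+1}\le C(a_t+\Delta_t)/t$, which suffices for large $t$. The bound on $-\lambda_i^{t+1}$ is symmetric. ∎

### B.3 The first half of the horizon

Let $t_1=\lceil T/2\rceil$, and consider $2\le t\le t_1$ with $t<\tau$. We first bound
$$\big|X_i(\bar b_i^t,\bar\rho_i^t,\bar d_i)-X_i(\bar b_i^t,c_i,\bar d_i)\big|.$$
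It vanishes if $d_i^*=c_i$. If $d_i^*<c_i$, it is always $O(t/T)$. It also vanishes when $a_t$ is below a constant, because the capacity term is then inactive for every $\rho\ge c_i$. In all cases it is $O(a_tt/T)$. By (3),
$$\Delta_t\le C(g_t+u_t+a_tt/T),\qquad|v^t|\le C(a_t+g_t+u_t).$$

Suppose that (4) holds with an exponent $\nu\in\{\kappa_0,\kappa\}$ for $t\ge K_1Z$, where $K_1$ is a large constant. Then
$$a_{t+1}\le(1-\nu/t+C/T)\,a_t+C(g_t+u_t)/t.$$
The product of the multipliers from $s$ to $t$ is $O((s/t)^\nu)$, and $u_t$ is nondecreasing. Unrolling from $\lceil K_1Z\rceil$ gives
$$a_t+|v^t|\le C(G_t+u_t),\qquad G_t:=\min\{1,(Z/t)^\nu\}+g_t+\sum_{Z\le s<t}s^{\nu-1}t^{-\nu}g_s.\tag{6}$$
For earlier $t$, (6) holds because its left side is bounded.

Put $\nu'=\min\{\nu,1/2\}$. Since $g_s\le\sqrt{Z/s}$, we have $G_t\le C(Z/t)^{\nu'}$. Also $u_{t+1}\le(1+C/T)u_t+CG_t/T$. Therefore
$$u_{t+1}\le C(Z/T)^{\nu'},\qquad a_t+|v^t|\le C(Z/t)^{\nu'}.\tag{7}$$

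Apply this first with $\nu=\kappa_0$. For $t$ above a large multiple of $Z$, it makes $a_t$, $|v^t|$ and $t^{-1}\sum_{s\le t}|v^s|$ as small as we wish. Then $t\mu_i^t$ is close to $1$, so Lemma B.2 allows $\nu=\kappa$. Hence (6) and (7) hold with $\nu=\kappa$.

By (3) and (7), $\rho_i^t\ge c_i-C\omega>0$ for $t\le\min\{t_1,\tau\}$. Thus $\tau>t_1$.

If $\kappa<1/2$, then (7) gives $\sum_{t\le t_1}|v^t|^2\le CT(Z/T)^{2\kappa}$. This is within (2), since $2\kappa\ge\kappa/(1-\kappa)$. If $\kappa>1/2$, then (6), (7) and Hardy's inequality bound the same sum by $CZ$.

### B.4 The second half of the horizon

For $t_1\le t<\tau$, we have $g_t\le C\omega$ and $\hat b_i^t=b_i^*+O(u_t+\omega)$. Put
$$z_i^t=\frac{d_i^*-\rho_i^t}{k_i},\qquad J=\Big\{i:\frac{\bar d_i/b_i^*-p_i^0}2<x_i^*\Big\}.$$
Sellers in $J$ have $d_i^*=c_i$. For the other sellers, the inequality defining $J$ is an equality.

For a vector $z$, let $[z]_i=z_i$ if $i\in J$, and $[z]_i=\max\{z_i,0\}$ otherwise. Define
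$$\bar z_i^t=z_i^t-N_i^t/k_i,\qquad w^t=[\bar z^t],\qquad\ell_t=|w^t|,\qquad j_t=u_t+\omega+|N^t|.$$

Fix a small constant $\delta>0$. Let $h_*=K_2T\omega^{1/(1-\kappa')}$, where the large constant $K_2$ is chosen last. Note that $h_*\ge K_2$. We may assume that $h_*\le T/2$, since otherwise (2) is trivial.

Call $t\ge t_1$ *good* if $h_t\ge h_*$, $|[z^t]|\le\delta$ and $\ell_t\le\delta$. In a good period, $\rho_i^t\ge d_i^*-\delta k_i>0$, so $t<\tau$. By (3), both $|[z^{t_1}]|$ and $\ell_{t_1}$ are $O(\omega)$, so $t_1$ is good.

Since $(\bar d_i-\rho_i^t)/b_i^*=(1+z_i^t)x_i^*$, in a good period we have
$$v^t=[z^t]+O(u_t+\omega)=w^t+O(j_t).$$
Let $\Psi_i(w)=(f_i(p)-d_i^*)/k_i$, evaluated at $p_j=p_j^0+(1+w_j)x_j^*$. The identity $\rho_i^{t+1}=\rho_i^t+(\rho_i^t-D_i^t)/(T-t)$ becomes
$$\bar z_i^{t+1}=\bar z_i^t+\frac{\bar z_i^t+\Psi_i(w^t)+O(j_t)}{T-t}.$$
For small $\delta$, substitutability and Lemma A.1(iii) give
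$$\Psi_i(w^t)\le\Psi_i(\ell_t\mathbf 1)+C(\ell_t-w_i^t)\le-\kappa\ell_t+C(\ell_t-\bar z_i^t).$$
Because $T-t$ is large, the resulting upper bound on $\bar z_i^{t+1}$ is increasing in $\bar z_i^t$. We may therefore replace $\bar z_i^t$ by $\ell_t$ in it. For $i\in J$ we have $w_i^t=\bar z_i^t$, and the symmetric lower bound holds too. Thus
$$\ell_{t+1}\le\Big(1+\frac{1-\kappa}{T-t}\Big)\ell_t+\frac{Cj_t}{T-t}.$$

Suppose that all periods in $[t_1,t)$ are good. The product of the multipliers from $s$ to $t$ is $O((h_s/h_t)^{1-\kappa})$, so
$$\ell_t+j_t\le C(u_t+\omega)\Big(\frac T{h_t}\Big)^{1-\kappa}+CH_t,\qquad H_t:=|N^t|+\sum_{s<t}h_t^{\kappa-1}h_s^{-\kappa}|N^s|.\tag{8}$$
From $|N^s|\le\sqrt{Z/h_s}$ we get $H_t\le C\omega(T/h_t)^{1-\kappa'}$. Applying (8) at each $s\in[t_1,t)$ gives
$$u_{s+1}+\omega\le(u_s+\omega)\Big(1+\frac CT\Big(\frac T{h_s}\Big)^{1-\kappa'}\Big).$$
Since $\sum_sT^{-1}(T/h_s)^{1-\kappa'}\le1/\kappa'$, we conclude that
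$$u_t\le C\omega,\qquad\ell_t+j_t+|[z^t]|\le C\omega(T/h_t)^{1-\kappa'}.\tag{9}$$
These constants do not depend on $K_2$. For large $K_2$, the last bound is at most $\delta$ whenever $h_t\ge h_*$. By induction, every $t\ge t_1$ with $h_t\ge h_*$ is good.

**Wrap-up.** In good periods, $|v^t|\le C(\ell_t+j_t)$. If $\kappa<1/2$, summing the square of (9) gives
$$C\omega^2T^{2-2\kappa}h_*^{2\kappa-1}\le Ch_*.$$
If $\kappa>1/2$, we use (8) instead. The squares of its first term sum to $O(\omega^2T)=O(Z)$. The transposed Hardy inequality gives $\sum_tH_t^2\le C\sum_t|N^t|^2\le CZ$.

The last $h_*$ periods contribute $O(h_*)$, and $T+1-\tau\le h_*$. Together with Section B.3, this proves (2). ∎

We record one more consequence. A seller in $J$ has $O(h_*)$ units in the last good period, so her expected unsold stock is $O(\Gamma_T)$.

## C Proofs of Theorems 4.1 and 4.2

### C.1 Proof of Theorem 4.1

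Choose $p_c>p^0$ with $f(p_c)=c$, and put $\theta=(p_c-p^0)/p_c$. In both cases of the theorem, $r>1+\theta$ and $pf(p)$ is nonincreasing beyond $p_c$:

- If $r\ge e$, the first claim is immediate. For $p\ge p_c$, the slope of $\ln f$ is at most $-\ln r/(p_c-p^0)\le-1/p$, which gives the second.
- In the other case the second claim is assumed. It gives $p_cc\le p^0\bar d$, so $r\ge1/(1-\theta)>1+\theta$.

Hence $p^*=p_c$, the seller belongs to $J$, and $p^*$ maximizes $R$.

Put $\pi=p^*+c/f'(p^*)\ge0$ and $\mathcal L(p)=(p-\pi)f(p)$. Then $\mathcal L'(p^*)=0$, so $\mathcal L(p)\ge\mathcal L(p^*)-C|p-p^*|^2$ on $[L,U]$. Let $Y^t$ denote sales in period $t$. Then
$$\mathrm{Regret}^T=\mathbb E\sum_t\big[\mathcal L(p^*)-(p^t-\pi)Y^t\big]+\pi\,\mathbb E\Big[Tc-\sum_tY^t\Big].\tag{10}$$
For $t<\tau$, sales equal demand except possibly in the last such period. The first term is therefore at most $C+C\,\mathbb E[\sum_t|p^t-p^*|^2+T+1-\tau]$. Theorem 3.1 and the bound on unsold stock finish the proof. ∎

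### C.2 Proof of Theorem 4.2

Here $x^*=\ln r$, $\chi=\ln r/(r-1)<1/2$, $\beta=(1-2\chi)/(1-\chi)$ and $Z=1$. The upper bounds follow from Theorems 3.1 and 4.1.

For the lower bounds, fix a small $\eta>0$ and then $\kappa\in(\chi/2,\chi)$ sufficiently close to $\chi$. We consider only periods with $h_t\ge T^{\beta+\eta}$. For large $T$, these satisfy $h_t\ge h_*$.

**Linearization.** Put
$$y_t=t^{-\kappa}(T/h_t)^{1-\kappa},\qquad V_t=\sum_{s<t}v^s,\qquad Q_t=\sum_{s<t}(v^s)^2.$$
By (7) and (9),
$$|v^t|\le Cy_t,\qquad\sum_{s<t}|v^s|\le Ct^{1-\kappa},\qquad Q_t\le C\min\{t,h_t\}\,y_t^2.$$
Taylor expansion gives
$$f(p^s)-c=-\chi kv^s+O((v^s)^2),\qquad S(x^s)/b^*-1=-(1-\chi)v^s+O((v^s)^2).$$
Summing, with $z^t=(c-\rho^t)/k$, we obtain
$$z^t=-\chi V_t/h_t+O(y_t^2),\qquad\hat b^t/b^*-1=-(1-\chi)V_t/t+O(y_t^2).$$
Both left sides are $O(y_t)$, by (3), (7) and (9). For $t$ above a constant and $T$ large, the capacity term is therefore active and unclipped. So $1+v^t=(1+z^t)b^*/\hat b^t$, and
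$$V_{t+1}-V_t=v^t=\Big(\frac{1-\chi}t-\frac\chi{h_t}\Big)V_t+O(y_t^2).\tag{11}$$

Define
$$P_t=\prod_{s<t}\Big(1+\frac{1-\chi}s-\frac\chi{h_s}\Big)\asymp t^{1-\chi}(h_t/T)^\chi.$$
Divide (11) by $P_{t+1}$ and sum from any sufficiently large fixed $t_0$. This gives
$$\Big|\frac{V_t}{P_t}-\frac{V_{t_0}}{P_{t_0}}\Big|\le Ct_0^{\chi-2\kappa}+CT^{\chi-2\kappa}(T/h_t)^{1-2\kappa+\chi}.\tag{12}$$
At $\kappa=\chi$, the last term would be $O(T^{-\eta(1-\chi)})$. It is therefore $o(1)$ for $\kappa$ close enough to $\chi$.

**The leading coefficient is positive.** For fixed $t$ and $T\to\infty$, the path converges to that of the same algorithm with $\rho^t\equiv c$. The chord slope $S(x)=(1-e^{-x})/x$ is strictly decreasing and $x^1>x^*$. By induction, this limiting path has $\hat b^t<b^*$ and $v^t>0$ for all $t\ge2$.

By (7), it also has $v^t\to0$, so eventually $v^t=\lambda^t$. Here $\Delta_t=0$, $t\mu^t\to1$ and $\Phi'(0)=\chi|B'(0)|$. Thus (5) gives
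$$v^{t+1}=\Big(1-\frac{\chi+o(1)}t\Big)v^t,\qquad\text{and so}\qquad V_t=t^{1-\chi+o(1)}.$$
Since $\chi<2\kappa$, we can fix $t_0$ so large that $\lim_{T\to\infty}V_{t_0}/P_{t_0}$ exceeds twice the first term on the right of (12). For large $T$, the ratio $V_t/P_t$ is then bounded below by a positive constant for all $t\ge t_0$ in our range.

**Wrap-up.** Consider the periods with $T^{\beta+\eta}\le h_t\le2T^{\beta+\eta}$. There $h_t=o(t)$ and $P_t/h_t\asymp T^{-\eta(1-\chi)}$, while $y_t^2$ is of smaller order for $\kappa$ close to $\chi$. By (11), $|v^t|\ge T^{-\eta}$ for large $T$. These periods contribute $\Omega(T^{\beta-\eta})$ to $\sum_t|p^t-p^*|^2$.

Finally, $\pi=p^*-1$ in this example, and $\mathcal L(p^*)-\mathcal L(p)\ge|p-p^*|^2/C$ on $[L,U]$. Every term in (10) is nonnegative, and sales equal demand in the periods just considered. So the regret is also $\Omega(T^{\beta-\eta})$. Since $\eta$ is arbitrary, the theorem follows. ∎
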